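\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Pro}[Thm]{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sph}{\mathbb S}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spr}

\begin{document}

\title{Recognizing Hidden Markov Processes\\ from Their Binary Garblings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A memoryless channel with two output letters turns a hidden Markov process
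into a binary-valued one on the same hidden states. We ask for a converse:
is a process of rank $d$ hidden Markov if all of these binary garblings are
hidden Markov on $d$ states? The answer is no. There is a stationary process
of rank $3$ on three letters that passes this test and has no finite hidden
Markov model. On $k$ letters, an open set of processes of rank $d$ passes the
test if and only if $k\le\rho(\lfloor d/2\rfloor)+1$, where $\rho$ is the
Radon--Hurwitz function. The case $k=2$ is Sch\"onhuth's theorem that the
binary hidden Markov and finitary varieties coincide. We also identify what
the test misses. Under a nondegeneracy condition, the binary models come from
a single hidden Markov model exactly when their states can be labelled
continuously and compatibly with the exchange of the two output letters.
\end{abstract}

\section{Introduction}

The problem of recognizing hidden Markov processes (HMPs) among all
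processes on a finite alphabet $\Sigma$ has a linear part and a nonlinear
part. An HMP on $d$ states is \emph{finitary} of rank at most $d$, which
means that its Hankel matrix has rank at most $d$. This is a matter of
linear algebra, but it is not sufficient \cite{Heller,FoxRubin}.

Sch\"onhuth \cite{Sch} showed that the gap is smallest for $|\Sigma|=2$.
In that case HMPs on $d$ states and finitary processes of rank $d$ define
the same algebraic variety $V_{\cM_d,n}$. Diagonalizing one matrix then
recognizes and identifies every \emph{regular} binary HMP, that is, every one
with rank $d$, invertible transition matrix and pairwise distinct emission
probabilities. For $k:=|\Sigma|\ge3$ the two varieties differ.

It is natural to try to reduce larger alphabets to the binary case. A
\emph{channel} is a vector $c\in[0,1]^\Sigma$. The \emph{garbling} $X^c$ of a
process $X$ is obtained by replacing each letter $a$, independently, by $1$
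with probability $c_a$ and by $0$ otherwise. If $X$ is an HMP on $d$ states,
then so is every $X^c$.

\begin{Pro}[Identification from Binary Garblings]\label{pro}
Let $\cB_{d,k}$ be the set of processes of rank $d$ on $k$ letters all of
whose garblings are HMPs on $d$ states. Are its members hidden Markov? If
not, how large is $\cB_{d,k}$, and what prevents the binary models from
fitting together?
\end{Pro}

This is a question in the spirit of the Cram\'er--Wold device, and we have
not found it in the literature. Identification on larger alphabets has been
approached through tensor decompositions \cite{AMR,HGKD}, and the binary model
with two states is studied in detail in \cite{Critch}. Processes of finite
rank without a finite hidden Markov model are given in
\cite{FoxRubin,MW,FLW}. A different local-to-global problem appears in
\cite[Theorem~11.4]{Ma}, where hidden Markov models on three overlapping pairs
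of coordinates have a unique common extension, of infinite rank. In
Problem~\ref{pro} the rank is already the right one, and a continuum of tests
is available.

Throughout, $d,k\ge2$ and $m:=\lfloor d/2\rfloor$. The first question has a
negative answer in a strong sense.

\begin{Thm}\label{t.trine}
For all $d,k\ge3$, the set $\cB_{d,k}$ contains a stationary process that is
not an HMP on any finite number of states, although almost all of its
garblings are regular on $d$ states.
\end{Thm}

Our main result says when the test can be passed robustly. Recall the
Radon--Hurwitz function: $\rho(m)=8a+2^b$ if $m$ is an odd multiple of
$2^{4a+b}$ with $0\le b\le3$. Call a process \emph{totally regular} on $d$
states if $X^c$ is regular on $d$ states for every non-constant vector $c$.
These are the processes for which the algorithm of \cite{Sch} succeeds, with
$d$ states, on every informative garbling.

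\begin{Thm}\label{t.main}
Let $n\ge2d-1$. The following are equivalent.
\begin{enumerate}
\item[(i)] $k\le\rho(\lfloor d/2\rfloor)+1$.
\item[(ii)] There is a non-empty open set of real $d$-dimensional finitary
parametrizations all of which define processes in $\cB_{d,k}$.
\item[(iii)] Every homogeneous polynomial that vanishes on the length-$n$
distributions of all members of $\cB_{d,k}$ vanishes on the finitary variety
$V_{\cM_d,n}$.
\item[(iv)] Some process of rank $d$ on $k$ letters is totally regular on $d$
states.
\end{enumerate}
If these conditions hold and $k\ge3$, the open set in (ii) can be chosen to
contain no HMP on $d$ states.
\end{Thm}

For $k=2$, condition (i) always holds and (iii) is
\cite[Corollary~5.7]{Sch}. For the next alphabets, (i) says that
$d\equiv0$ or $1$ modulo the following number.
\[
\begin{array}{c|cccc}
k&3&4,5&6,7,8,9&10\\\hline
\text{modulus}&4&8&16&32
\end{array}
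\]
On three letters, for example, the binary tests together force a new
polynomial constraint when $d=6$ or $7$, and none when $d=8$ or $9$.

When (i) fails, totally regular processes still exist, but they need a larger
rank. Let $R(d,k)$ be the least rank of a process on $k$ letters that is
totally regular on $d$ states. Let $i*j$ be the least $N$ for which there is
a bilinear map $Q:\R^i\times\R^j\to\R^N$ with $|Q(h,z)|=|h||z|$. Let
$i\circ j$ be the Hopf--Stiefel number, the least $N$ with $(s+t)^N=0$ in
$\mathbb F_2[s,t]/(t^i,s^j)$.

\begin{Thm}\label{t.rank}
We have
\[
\lceil d/2\rceil+(k-1)\circ m\;\le\;R(d,k)\;\le\;\lceil d/2\rceil+(k-1)*m .
\]
The two bounds agree if $k\le10$ or $d\le19$.
\end{Thm}

The last theorem answers the third question. The channels $c$ and $\one-c$
differ only in the names of their output letters. For $k\ge3$ they are joined
by paths of non-constant channels, and the hidden states may have been
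permuted at the end of such a path. If they can be followed continuously and
this does not happen, there is no further obstruction. No assumption on the
rank is needed.

\begin{Thm}\label{t.glue}
Let $X$ be any process with at least one garbling that is regular on $d$
states. The following are equivalent.
\begin{enumerate}
\item[(i)] There is an HMP $Y$ on $d$ states with $Y^c=X^c$ for all $c$.
\item[(ii)] For non-constant $c$, the garblings $X^c$ have HMP
parametrizations on $d$ states that depend continuously on $c$, and whose
vectors $e(c)$ of probabilities of emitting $1$ satisfy
$e(\one-c)=\one-e(c)$.
\end{enumerate}
If moreover $X$ has rank $d$, and the initial distribution $\pi$ and transition
matrix $M$ of $Y$ make $\pi',\pi'M,\dots,\pi'M^{d-1}$ linearly independent,
then $X=Y$.
\end{Thm}

\paragraph{Summary of Contributions.}
\begin{itemize}
\item We show that the rank and the binary garblings together do not certify
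the hidden Markov property, and that ternary garblings do under a regularity
condition (Proposition~\ref{p.ternary}).
\item We determine all $(d,k)$ for which the binary coincidence of varieties
persists for $\cB_{d,k}$.
\item We characterize the families of binary models that come from one model.
\end{itemize}
The topological idea is borrowed from the theory of eigenvalue crossings. Lax
\cite{Lax} observed that $A\mapsto-A$ reverses the order of the eigenvalues,
and that this obstructs linear families of matrices with simple real spectrum.
Friedland, Robbin and Sylvester \cite{FRS} determined the maximal dimension of
such families, using the work of Adams \cite{Adams}. Our bound is smaller than
theirs for $d\equiv2,3\pmod 4$, because a hidden state, unlike an eigenvector,
has no sign ambiguity. The block matrices of Section~\ref{s.rh} are of the
type used in that subject; see \cite{ALP}.

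\paragraph{Organization of Sections.}
Section~\ref{s.proc} contains definitions and standard facts.
Section~\ref{s.con} constructs the examples and proves Theorem~\ref{t.trine}.
Section~\ref{s.obs} derives the obstructions and proves Theorems~\ref{t.main}
and~\ref{t.rank}. Section~\ref{s.glue} proves Theorem~\ref{t.glue}.

\paragraph{Notation.}
A prime denotes transposition, and $\one$ is an all-ones vector. Processes are
identified with their laws, viewed as functions $p$ on the set $\Sigma^*$ of
strings. For $v=a_1\dots a_n$ we put $T_v=T_{a_1}\cdots T_{a_n}$. For matrices
$(T_a)_{a\in\Sigma}$ and $c\in\R^\Sigma$ we put $T(c)=\sum_ac_aT_a$. We write
$W=\one^\perp\subset\R^\Sigma$, and $\Sph$ for the unit sphere of $W$. Every
non-constant $c$ has the form $t\one+sh$ with $s>0$ and $h\in\Sph$. For
$h\in\Sph$, the vector $c(h)=\frac12(\one+h)$ is a channel, and
$c(-h)=\one-c(h)$.

\section{Processes}\label{s.proc}

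\subsection{Finitary Processes}

\begin{Def}
A \emph{parametrization} of dimension $r$ is a tuple $\Theta=((T_a),x,y)$ of
real $r\times r$ matrices and vectors in $\R^r$ such that $x'y=1$ and $My=y$,
where $M=\sum_aT_a$. It defines the string function $p_\Theta(v)=x'T_vy$. The
\emph{rank} of a string function $p$ is the rank of its Hankel matrix
$[p(vw)]_{v,w\in\Sigma^*}$.
\end{Def}

The function $p_\Theta$ is a process exactly when it is non-negative. After a
change of basis we may take $y=\one$, and we then write $\pi$ for $x$. Let
$\cA_d(\Sigma)$ be the affine space of $d$-dimensional parametrizations with
$y=\one$. It has dimension $kd^2-1$, and it is the space meant in
Theorem~\ref{t.main}(ii). Put $\mathbf f_n(\Theta)=(p_\Theta(v))_{v\in\Sigma^n}$.
The variety $V_{\cM_d,n}$ is the Zariski closure in $\C^{\Sigma^n}$ of the cone
over $\mathbf f_n(\cA_d(\Sigma))$.

We use the following standard facts; see \cite[Sections~5.1 and~6.1]{Sch}.
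Parts (a)--(c) hold over $\R$ and over $\C$.

\begin{Prop}\label{p.std}
Let $p$ be a string function with value $1$ on the empty string and
$\sum_ap(va)=p(v)$ for all $v$.
\begin{enumerate}
\item[(a)] The rank of $p$ is the least dimension of a parametrization of $p$.
If it equals $d$, then $[p(vw)]_{|v|,|w|\le d-1}$ has rank $d$.
\item[(b)] If $p$ has rank $d$, any two $d$-dimensional parametrizations of $p$
are \emph{conjugate}: there is a unique invertible $S$ with
$\tilde T_a=S^{-1}T_aS$, $\tilde x'=x'S$ and $S\tilde y=y$.
\item[(c)] Two such functions of rank at most $d$ are equal if they agree on
strings of length $2d-1$.
\item[(d)] For $n\ge2d-1$, $\dim V_{\cM_d,n}=(k-1)d^2+d$.
\end{enumerate}
\end{Prop}

If $\Theta$ parametrizes $X$, then $X^c$ is parametrized by $x$, $y$ and
\begin{equation}\label{e.garble}
T^c_1=T(c),\qquad T^c_0=M-T(c).
\end{equation}
We use \eqref{e.garble} to define $p_\Theta^c$ for every $\Theta$. Garbling does
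not increase the rank, and a constant channel gives an i.i.d.\ process.

\subsection{Hidden Markov Processes}

\begin{Def}
An \emph{HMP parametrization} on $d$ states consists of a stochastic matrix
$M\in\R^{d\times d}$, a stochastic matrix $E=[e_{ia}]\in\R^{d\times\Sigma}$ and a
probability vector $\pi$. It is the point of $\cA_d(\Sigma)$ with
$T_a=\diag(e_{1a},\dots,e_{da})M$. On the alphabet $\{0,1\}$ we write it as
$(M,e,\pi)$ with $e_i=e_{i1}$. A binary process is \emph{regular} on $d$ states
if it has rank $d$ and has such a parametrization with $M$ invertible and
$e_1,\dots,e_d$ pairwise distinct.
\end{Def}

The regular processes are thus the binary HMPs outside the exceptional set
$\mathcal N_d$ of \cite{Sch}. The garbling of $(M,E,\pi)$ by $c$ is
$(M,Ec,\pi)$. An HMP on fewer than $d$ states is also one on $d$ states.

\begin{Lem}\label{l.reg}
\begin{enumerate}
\item[(a)] Let $\Theta\in\cA_d(\{0,1\})$ have invertible $M$, and put
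$O=T_1M^{-1}$. If $H=[\pi'O^{i+j}\one]_{0\le i,j<d}$ is invertible, then
$p_\Theta$ has rank $d$. This is the case if $O$ has $d$ distinct eigenvalues
and its spectral projections satisfy $\pi'P_i\one\ne0$ for all $i$.
\item[(b)] A regular process on $d$ states has only one HMP parametrization on
$d$ states, up to permutation of the states.
\item[(c)] For $k\ge3$, no HMP on $d$ states is totally regular on $d$ states.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) By the Cayley--Hamilton theorem, $O$ is a linear combination of products
$T_v$. So $H$ is obtained from a finite Hankel block by multiplying it on both
sides, which gives the first claim. In the second case
$H=\Lambda\diag(\pi'P_i\one)\Lambda'$, where $\Lambda$ is the Vandermonde matrix
of the eigenvalues.

(b) The matrix $S$ of Proposition~\ref{p.std}(b) conjugates $\diag(e)$ into a
diagonal matrix. It is therefore monomial, and $S\one=\one$ makes it a
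permutation matrix.

(c) The solutions of $(Ec)_1=(Ec)_2$ form a space of dimension at least $2$
that contains $\one$. So they include a non-constant channel, and by (b) its
garbling is not regular.
\end{proof}

\section{Constructions}\label{s.con}

\subsection{Symmetric Parametrizations}

Let $O_a$, $a\in\Sigma$, be positive semidefinite symmetric $r\times r$ matrices
with sum $I$. Let $u\in\R^r$ be a unit vector and let $0<\mu<1$. The associated
\emph{symmetric parametrization} is
\begin{equation}\label{e.sym}
T_a=O_aM,\qquad M=\mu I+(1-\mu)uu',\qquad x=y=u .
\end{equation}
The $O_a$ need not commute. A binary garbling does not detect this, since it
involves only the single matrix $O(c)$.

\begin{Lem}\label{l.sym}
Let $\Theta$ be as in \eqref{e.sym} and let $c$ be a channel. Suppose that $u$
has non-zero components in exactly $s$ eigenspaces of $O(c)$. Then
$p_\Theta^c$ is a regular HMP on $s$ states.
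\end{Lem}

\begin{proof}
Let $e_1,\dots,e_s$ be the corresponding eigenvalues and $P_1,\dots,P_s$ the
orthogonal projections. We have $e_i\in[0,1]$ because $0\preceq O(c)\preceq I$.
Put $F=(P_1u,\dots,P_su)$, $\pi_i=|P_iu|^2>0$ and
$\tilde M=\mu I+(1-\mu)\one\pi'$. Then
\begin{equation}\label{e.inter}
F\one=u,\qquad u'F=\pi',\qquad O(c)F=F\diag(e),\qquad MF=F\tilde M .
\end{equation}
So $p_\Theta^c$ is the HMP $(\tilde M,e,\pi)$. The matrix $\tilde M$ is
invertible, and the rank is $s$ by Lemma~\ref{l.reg}(a).
\end{proof}

The function $p_\Theta$ itself may be negative on some strings. The next lemma
gives a way to avoid this.

\begin{Lem}\label{l.pos}
Let $u$ be a unit vector. Every parametrization $((T_a),x,u)$ that is
sufficiently close to $((uu'/k)_a,u,u)$ defines a process.
\end{Lem}

\begin{proof}
Let $\mathcal C=\{tu+z: z\perp u,\ |z|\le t\}$. The matrix $uu'/k$ maps
$\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$, and $u'$ is
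positive on $\mathcal C\setminus\{0\}$. The cone has a compact base, so both
properties persist for nearby $T_a$ and $x$. Hence $x'T_vu>0$ for all $v$.
\end{proof}

\subsection{Totally Regular Processes}\label{s.rh}

\begin{Prop}\label{p.construct}
Let $N=(k-1)*m$. There is a stationary process on $k$ letters, of rank at most
$\lceil d/2\rceil+N$, that is totally regular on $d$ states. If $N=m$, then all
parametrizations in some non-empty open subset of $\cA_d(\Sigma)$ define
processes that are totally regular on $d$ states.
\end{Prop}

\begin{proof}
By the definition of $N$ there are $N\times m$ matrices $Q_h$, linear in
$h\in W$, with $Q_h'Q_h=|h|^2I$. Put $D=\diag(1,2,\dots,m)$. On
$\R^m\oplus\R^N\oplus\R^{d-2m}$, which has dimension $\lceil d/2\rceil+N$, define
\[
A_h=\begin{pmatrix}0&DQ_h'&0\\ Q_hD&0&0\\0&0&0\end{pmatrix},
\qquad
u=\lceil d/2\rceil^{-1/2}\begin{pmatrix}\one\\0\\ \one\end{pmatrix}.
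\]
The third block is absent when $d$ is even. Let $b_1,\dots,b_m$ be the standard
basis of $\R^m$. For $h\in\Sph$, the vector $(b_i,\pm Q_hb_i,0)$ is an
eigenvector of $A_h$ with eigenvalue $\pm i$. When $d$ is odd, $(0,0,1)$ is an
eigenvector with eigenvalue $0$. The vector $u$ is a combination of these $d$
eigenvectors in which every coefficient is non-zero.

Define the $O_a$ by $O(t\one+h)=tI+\delta A_h$ for $t\in\R$ and $h\in W$. They
sum to $I$ and tend to $I/k$ as $\delta\to0$. Choose $\delta,\mu>0$ so small
that the $O_a$ are positive definite and Lemma~\ref{l.pos} applies to a
neighbourhood of the parametrization $\Theta$ given by \eqref{e.sym}. Then
$p_\Theta$ is a process. It is stationary because $u'M=u'$, and it is totally
regular on $d$ states by Lemma~\ref{l.sym}.

Now let $N=m$, so that the dimension is $d$. A fixed change of basis identifies
$\cA_d(\Sigma)$ with the parametrizations $\hat\Theta=((\hat T_a),\hat x,u)$. For
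$\hat\Theta$ near $\Theta$ the matrix $\hat M$ is invertible. Put
$\hat O_a=\hat T_a\hat M^{-1}$, so that $\hat O(\one)=I$. Consider the following
properties.
\begin{enumerate}
\item[(1)] For every $h\in\Sph$, the matrix $\hat O(h)$ has $d$ distinct real
eigenvalues. With its spectral projections $P_i$, the matrix
$F=(P_1u,\dots,P_du)$ is invertible, and $F^{-1}\hat MF$ and $\hat x'F$ have
positive entries.
\item[(2)] For every probability vector $c$, the eigenvalues of $\hat O(c)$ have
positive real parts.
\end{enumerate}
Both hold at $\Theta$, the first by \eqref{e.inter}. They are open conditions,
and $h$ and $c$ range over compact sets. So they hold in a neighbourhood of
$\Theta$.

Take $\hat\Theta$ in this neighbourhood and a non-constant channel $c=t\one+sh$.
Then $\hat O(c)=tI+s\hat O(h)$, so $F^{-1}\hat O(c)F=\diag(e)$ with distinct real
$e_i$. Property (2), applied to multiples of $c$ and of $\one-c$, gives
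$0<e_i<1$. Since $F\one=u$, the matrix $F^{-1}\hat MF$ is stochastic and
$F'\hat x$ is a probability vector. Thus $p^c_{\hat\Theta}$ is the HMP
$(F^{-1}\hat MF,e,F'\hat x)$, and it is regular by Lemma~\ref{l.reg}(a).
\end{proof}

\subsection{The Trine Process}

For $a\in\{0,1,2\}$ put
\[
Z(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},
\qquad Z_a=Z(2\pi a/3),\qquad K_a=\frac{2I+Z_a}{\sqrt{15}} .
\]
We have $K_a^2=(5I+4Z_a)/15$ and $\sum_aZ_a=0$, so $\sum_aK_a^2=I$. Hence
\begin{equation}\label{e.trine}
p(v)=\tfrac12\tr(K_vK_v')
\end{equation}
is a stationary process, which we call the \emph{trine process}. It is the
record of repeated unsharp trine measurements of a qubit.

\begin{Lem}\label{l.trine1}
The trine process lies in $\cB_{3,3}$. Its garbling by $c$ is regular on three
states whenever $c_0,c_1,c_2$ are pairwise distinct.
\end{Lem}

\begin{proof}
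Give the space of real symmetric $2\times2$ matrices the inner product
$\frac12\tr(AB)$, and let $u$ be the identity matrix. The maps
$\Phi_a(A)=K_aAK_a$ are self-adjoint and positive definite, and
$p(v)=\langle u,\Phi_vu\rangle$. Identify $u^\perp$ with $\C$ by
$tZ(\theta)\leftrightarrow te^{i\theta}$, and put $\zeta=e^{2\pi i/3}$. The matrix
$Z_aZ(\theta)+Z(\theta)Z_a$ is scalar, and
$Z_aZ(\theta)Z_a=Z(4\pi a/3-\theta)$. So, for $z\in u^\perp$, the components in
$u^\perp$ of $15\Phi_a(u)$ and $15\Phi_a(z)$ are
\begin{equation}\label{e.blocks}
4\zeta^a\qquad\text{and}\qquad 4z+\zeta^{2a}\bar z .
\end{equation}
It follows that the self-adjoint map $M=\sum_a\Phi_a$ fixes $u$ and acts on
$u^\perp$ as multiplication by $\mu=4/5$. Put $O_a=M^{-1/2}\Phi_aM^{-1/2}$. These
maps are positive definite with sum $I$, and $O_aM=M^{-1/2}\Phi_aM^{1/2}$. Thus
$p$ has a symmetric parametrization of dimension $3$. By Lemma~\ref{l.sym}, all
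its garblings are HMPs on three states.

By the same lemma, the garbling is regular on three states if $u$ is a cyclic
vector of $O(c)$. Write $O(c)$ in block form with respect to
$\R u\oplus u^\perp$, with lower left block $b$ and lower right block $C$. Then
$u$ is cyclic if and only if $b$ and $Cb$ are independent. Put
$\gamma=\sum_ac_a\zeta^a$. By \eqref{e.blocks}, up to positive factors,
$b=\gamma$ and $Cz=4(\sum_ac_a)z+\bar\gamma\bar z$. The condition is therefore
that $\gamma$ and $\bar\gamma^2$ be independent over $\R$, that is,
$\gamma^3\notin\R$. This says that none of $\gamma,\zeta\gamma,\zeta^2\gamma$ is
real, or that the $c_a$ are pairwise distinct. In particular $p$ has rank $3$.
\end{proof}

The next proof is the Perron--Frobenius argument familiar from the example of
Fox and Rubin \cite{FoxRubin}; see \cite{FLW} for other qubit processes to which
it applies.

\begin{Lem}\label{l.trine2}
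Let $p$ be the trine process and $w=012$. There are no non-negative matrix $A$
and non-negative vector $x$ with $p(w^n)=x'A^n\one$ for all $n\ge1$.
\end{Lem}

\begin{proof}
We compute
\[
15^{3/2}K_w=\frac12\begin{pmatrix}9&3\sqrt3\\-\sqrt3&11\end{pmatrix}.
\]
This matrix has trace $10$ and determinant $27$, so its eigenvalues are
$5\pm i\sqrt2$. Their ratio $\omega$ satisfies $\omega+\bar\omega=46/27$. This is
not an algebraic integer, so $\omega$ is not a root of unity. By
\eqref{e.trine} there are constants $\alpha,\beta$ with
\[
p(w^n)=125^{-n}(\alpha+\beta\omega^n+\bar\beta\bar\omega^n),\qquad n\ge0 .
\]
Here $\beta\ne0$, since $p(w)=29/3375$ differs from $1/125$.

Suppose that $A$ and $x$ exist. Delete the indices that cannot be reached from
the support of $x$, and let $s$ be the remaining size. Then all entries of
$\sum_{j<s}x'A^j$ are at least some $\eta>0$. Writing $\spr$ for the spectral
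radius, we get
\[
\sum_{j<s}p(w^{n+j})\;\ge\;\eta\,\one'A^n\one\;\ge\;\eta\,\spr(A)^n ,
\]
so $\spr(A)\le1/125$. Since $\beta\ne0$, the number $\omega/125$ is an eigenvalue
of $A$, and it has maximal modulus. By the Perron--Frobenius theorem, $\omega$
is then a root of unity. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.trine}]
Let $\Sigma\supset\{0,1,2\}$ and fix a channel $c$ with distinct $c_0,c_1,c_2$.
Let $X$ be a mixture, with positive weights, of the trine process and $d-3$
i.i.d.\ processes on the letters $0,1$. Choose the latter so that their
garblings by $c$ have biases that differ from one another and from the three
emission probabilities of the garbled trine process.

Taking direct sums shows that $X$ has a $d$-dimensional parametrization with
invertible $M$, and that every garbling is an HMP on $d$ states. By
Lemma~\ref{l.reg}(a), $X^c$ is regular on $d$ states. So $X\in\cB_{d,k}$. Having
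rank $d$ and having simple spectrum of $T(c)M^{-1}$ are Zariski open conditions
on $c$. By Proposition~\ref{p.std}(b), almost all garblings are therefore
regular.

The process $X$ is stationary. For $n\ge1$, only the trine component gives
positive probability to $w^n$. If $X$ were an HMP, its matrix $A=T_w$ would
contradict Lemma~\ref{l.trine2}.
\end{proof}

\begin{Rem}[Rank two]
The bounds $d,k\ge3$ are best possible. For $k=2$ a process is one of its own
garblings. A process of rank $2$ is an HMP on finitely many states by Heller's
cone criterion \cite{Heller}, since closed convex cones in the plane are
polyhedral. Even so, $\cB_{2,k}$ contains processes that are not HMPs on two
states when $k\ge3$. Take $O_a=I/k+\delta Z(2\pi a/k)$ in \eqref{e.sym}, with
$\delta$ and $\mu$ small. Lemmas~\ref{l.sym} and~\ref{l.pos} give a member of
$\cB_{2,k}$. Its matrices $T_aM^{-1}$ do not commute, so by
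Proposition~\ref{p.std}(b) it has no HMP parametrization on two states.
\end{Rem}

\section{Obstructions}\label{s.obs}

\subsection{Interior Points}

Let $G(\Sigma)\subset\cA_d(\Sigma)$ be the set of all $\Theta$ such that
$p_\Theta^c$ is an HMP on $d$ states for every channel $c$. We do not require
$p_\Theta\ge0$. By Proposition~\ref{p.std}(c) and the Tarski--Seidenberg theorem,
$G(\Sigma)$ is semialgebraic. Its points may have degenerate garblings, as all
HMPs do when $k\ge3$. We show that this cannot happen robustly.

\begin{Lem}\label{l.interior}
Let $\Theta$ be an interior point of $G(\Sigma)$ at which $M$ is invertible. Then
$p^c_\Theta$ is regular on $d$ states for every non-constant channel $c$.
\end{Lem}

\begin{proof}
Since $c$ and $\one$ are independent, \eqref{e.garble} is a surjective affine map
$\cA_d(\Sigma)\to\cA_d(\{0,1\})$. It is therefore open. So the image of $\Theta$
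has an open neighbourhood $U$ on which $M$ is invertible and every string
function is an HMP on $d$ states. We use $(O,M,\pi)$ as coordinates on $U$, where
$O=T_1M^{-1}$. The only constraints on them are $M\one=\one$ and $\pi'\one=1$.

The determinant of the matrix $H$ of Lemma~\ref{l.reg}(a) is a non-zero
polynomial in $(O,\pi)$. Where it does not vanish, the rank is $d$, so the point
is conjugate to an HMP parametrization. On a dense subset of $U$ we therefore have
\begin{enumerate}
\item[(1)] $O$ has only real eigenvalues;
\item[(2)] $\pi'g(O)^2\one\ge0$ for every real polynomial $g$.
\end{enumerate}
Both conditions are closed, so they hold on all of $U$. Fix a point of $U$.

Suppose that $O$ has a multiple eigenvalue $\lambda$. In a suitable real basis,
$O$ is upper triangular with leading block
$\left(\begin{smallmatrix}\lambda&*\\0&\lambda\end{smallmatrix}\right)$. An
arbitrarily small change makes the product of the two off-diagonal entries of
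this block negative. This creates non-real eigenvalues and contradicts (1). So
$O$ has $d$ distinct real eigenvalues.

Its spectral projections $P_i=r_il_i'$ have rank one and are real polynomials in
$O$. Suppose that $\pi'P_i\one=(\pi'r_i)(l_i'\one)$ vanishes for some $i$. Then
there are vectors $x$ and $y$, arbitrarily close to $\pi$ and $\one$, with
$x'P_iy<0$. After rescaling $x$ we also have $x'y=1$. Put $D=\diag(y)$. The point
$(D^{-1}OD,M,Dx)$ lies in $U$, and
\[
(Dx)'(D^{-1}P_iD)^2\one=x'P_iy<0 .
\]
This contradicts (2). So $\pi'P_i\one\neq0$ for all $i$, and the rank is $d$ by
Lemma~\ref{l.reg}(a). The point is thus conjugate to an HMP parametrization,
which has an invertible transition matrix and distinct emission probabilities.
\end{proof}

\subsection{Vector Bundles}

Let $\varepsilon$ be the trivial and $L$ the tautological line bundle over
$\RP^{k-2}=\Sph/\pm1$.

\begin{Lem}\label{l.bundle}
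Let $\Theta$ be a parametrization of dimension $r$ such that $p_\Theta^c$ is
regular on $d$ states for every non-constant channel $c$. Then
$\lceil d/2\rceil\varepsilon\oplus mL$ is a subbundle of $r\varepsilon$.
\end{Lem}

\begin{proof}
For $h\in\Sph$, let $\tilde\Theta(h)=(\tilde T_0,\tilde T_1,\tilde\pi)$ be the HMP
parametrization of $p_\Theta^{c(h)}$ with $e_1\le\dots\le e_d$. It is unique by
Lemma~\ref{l.reg}(b). The map $h\mapsto\tilde\Theta(h)$ has a closed graph and
takes values in a compact set, so it is continuous.

Let $v$ and $w$ range over binary strings of length at most $d-1$. Let $A$ and
$\tilde A$ be the matrices with rows $x'T^{c(h)}_v$ and $\tilde\pi'\tilde T_v$. Let
$B$ and $\tilde B$ be the matrices with columns $T^{c(h)}_wy$ and
$\tilde T_w\one$. Then $AB=\tilde A\tilde B$ has rank $d$ by
Proposition~\ref{p.std}(a), so $\tilde A$ and $\tilde B$ have rank $d$. Define the
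$r\times d$ matrix
\[
F(h)=B\tilde B'=\sum_{w}\bigl(T^{c(h)}_wy\bigr)\bigl(\tilde T_w\one\bigr)' .
\]
It is continuous in $h$. It has rank $d$, because $AF=\tilde A(\tilde B\tilde B')$
does.

Replacing $h$ by $-h$ exchanges the two output letters. It thus replaces each
$e_i$ by $1-e_i$, which reverses the order of the states. If $\bar w$ denotes $w$
with the letters exchanged and $J$ is the order-reversing permutation matrix,
then
\[
T_w^{c(-h)}=T_{\bar w}^{c(h)},\qquad \tilde T_w(-h)=J\tilde T_{\bar w}(h)J .
\]
Hence $F(-h)=F(h)J$. In terms of columns, $f_i(-h)=f_{d+1-i}(h)$.

The $\lceil d/2\rceil$ maps $f_i+f_{d+1-i}$ with $i\le\lceil d/2\rceil$ are even.
The $m$ maps $f_i-f_{d+1-i}$ with $i\le m$ are odd. Together they are linearly
independent at every point. Each even map spans a copy of $\varepsilon$. Each odd
map $f$ spans a copy of $L$, by $th\mapsto tf(h)$.
\end{proof}

We need three classical results.
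\begin{enumerate}
\item[(A)] (Adams \cite[Theorem~7.4]{Adams}.) For $q\ge1$, the class
$[L]-[\varepsilon]$ has order $2^{\phi(q)}$ in $\widetilde{KO}(\RP^q)$, where
$\phi(q)$ counts the integers $0<s\le q$ with $s\equiv0,1,2,4\pmod 8$.
Equivalently, $mL$ is stably trivial over $\RP^q$ if and only if
$q+1\le\rho(m)$.
\item[(B)] (Hurwitz and Radon; see \cite{Shapiro}.) We have $i*m=m$ if and only
if $i\le\rho(m)$.
\item[(C)] (See \cite[Chapter~12]{Shapiro}.) We have $i*j=i\circ j$ if
$\min(i,j)\le9$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{t.main}]
(i)$\Rightarrow$(ii) and (iv). By (B), Proposition~\ref{p.construct} applies with
$N=m$. Its processes have rank exactly $d$, since their non-constant garblings
do. For $k\ge3$, none of them is an HMP on $d$ states, by Lemma~\ref{l.reg}(c).
This also proves the last statement of the theorem.

(ii)$\Rightarrow$(iii). A non-empty open subset of $\cA_d(\Sigma)$ is Zariski
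dense.

(iv)$\Rightarrow$(i). We may assume $k\ge3$. Lemma~\ref{l.bundle} with $r=d$ gives
$\lceil d/2\rceil\varepsilon\oplus mL\cong d\varepsilon$. By (A) with $q=k-2$, we get
$k-1\le\rho(m)$.

(iii)$\Rightarrow$(i). Suppose first that $G(\Sigma)$ has an interior point. It
then has one with invertible $M$. By Lemma~\ref{l.interior},
Lemma~\ref{l.bundle} applies with $r=d$, and (i) follows as before.

Suppose instead that $G(\Sigma)$ has empty interior. Then the semialgebraic set
$G_0$ of its points of rank $d$ has dimension less than $kd^2-1$. The group
$\{S\in GL_d(\R):S\one=\one\}$ has dimension $d^2-d$. It acts freely on $G_0$, by
Proposition~\ref{p.std}(b), and it preserves $\mathbf f_n$. So the cone over
$\mathbf f_n(G_0)$ has dimension less than
\[
(kd^2-1)-(d^2-d)+1=(k-1)d^2+d=\dim V_{\cM_d,n}.
\]
A semialgebraic set has the same dimension as its complex Zariski closure. Hence
some homogeneous polynomial vanishes on $\mathbf f_n(G_0)$ but not on
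$V_{\cM_d,n}$. Every member of $\cB_{d,k}$ has a parametrization in $G_0$, so
(iii) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.rank}]
The upper bound is Proposition~\ref{p.construct}. The lower bound follows from
Lemma~\ref{l.bundle} by the usual Stiefel--Whitney computation. Take a totally
regular process of rank $r$ and put $N=r-\lceil d/2\rceil$. The subbundle of
Lemma~\ref{l.bundle} has a complement of rank $N-m$. The total Stiefel--Whitney
class of this complement is a polynomial $w(t)$ of degree at most $N-m$ with
$(1+t)^mw(t)=1$ in $\mathbb F_2[t]/(t^{k-1})$. Homogenizing gives
\[
(z+t)^m\cdot z^{N-m}w(t/z)\equiv z^N\pmod{t^{k-1}} .
\]
Substituting $z=s+t$ shows that $(s+t)^N$ lies in the ideal $(s^m,t^{k-1})$. So
$N\ge(k-1)\circ m$. The last statement is (C).
\end{proof}

\section{Gluing}\label{s.glue}

\subsection{Label Switching}

In Lemma~\ref{l.bundle}, passing from $c$ to $\one-c$ reversed the order of the
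hidden states. We now assume that the labels are preserved. The key lemma is a
real variant of the discriminant argument of Motzkin and Taussky \cite{MT}. It
uses a theorem of Rellich (see \cite{KP}): if a monic polynomial has
coefficients that are analytic in one real variable, and all its roots are
always real, then the roots can be chosen locally as analytic functions.

\begin{Lem}\label{l.linear}
Let $\chi$ be a real form of degree $d$ on $\R\times W$. Suppose that
$\chi(z,h)=\prod_{i=1}^d(z-\lambda_i(h))$ for $h\in\Sph$, where the $\lambda_i$
are continuous, real and odd, and are pairwise distinct at some $h_0\in\Sph$.
Then $\chi(z,h)=\prod_i(z-\alpha_i(h))$ for real linear forms $\alpha_i$ on $W$.
\end{Lem}

\begin{proof}
Since $\lambda_i$ is odd, it extends continuously to $W$ with
$\lambda_i(th)=t\lambda_i(h)$ for all real $t$. Fix $h\in W$. The discriminant
$\Delta(t)$ of $\chi(z,h+th_0)$ with respect to $z$ has degree exactly $d(d-1)$,
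because the $\lambda_i(h_0)$ are distinct.

As $t\to\pm\infty$ we have $\lambda_i(h+th_0)/t\to\lambda_i(h_0)$. So each of the
$\binom d2$ differences $\lambda_i-\lambda_j$ changes sign on the line $h+\R h_0$,
and vanishes somewhere on it. By Rellich's theorem, the order of $\Delta$ at a
real point is at least twice the number of pairs of roots that coincide there.
The real zeros of $\Delta$ thus have total multiplicity at least $d(d-1)$, and
$\Delta$ has no other zeros.

Consequently the roots of $\chi(z,h+th_0)$ are holomorphic near every $t\in\C$.
By the monodromy theorem they are entire functions. They are $O(|t|)$ at
infinity, so they are affine:
\[
\chi(z,h+th_0)=\prod_i\bigl(z-\alpha_i(h)-t\lambda_i(h_0)\bigr).
\]
By homogeneity, the roots of $\chi(z,h_0+sh)$ are $\lambda_i(h_0)+s\alpha_i(h)$.
So $\alpha_i(h)$ is the derivative in direction $h$ of a simple real root at
$h_0$. It is therefore real and linear in $h$. Now set $t=0$.
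\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.glue}]
If $Y=(M,E,\pi)$ is as in (i), the parametrizations $(M,Ec,\pi)$ satisfy (ii).
Assume (ii), and let $c^*$ be a channel with regular garbling. It is
non-constant because $d\ge2$.

\medskip
\emph{Step 1: the emission probabilities are the roots of a form.}
The law $p^c$ of $X^c$ is polynomial in $c$, so it is defined for all
$c\in\C^\Sigma$. Extend it linearly to the free algebra on the two output
letters. In this algebra, write $\tau$ for the letter $1$ and $\sigma$ for the sum
of the two letters. For $z_1,\dots,z_n\in\{\sigma,\tau\}$ we have
\begin{equation}\label{e.moment}
p^c(z_1\cdots z_n)=\mathbb E\prod_{t:\,z_t=\tau}c_{X_t}.
\end{equation}
If $\tau$ occurs $j$ times, this is a form of degree $j$ in $c$, of modulus at
most $\|c\|_\infty^j$.

The $(d+1)$-minors of the Hankel matrix of $p^c$ vanish on the cube
$[0,1]^\Sigma$, hence identically. Choose a $d\times d$ submatrix
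$V(c)=[p^c(v_iw_j)]$ that is invertible at $c^*$. Wherever $\det V(c)\ne0$, the
function $p^c$ has rank $d$. For such $c$, the map
\[
\psi_c(z)=V(c)^{-1}\,[p^c(v_izw_j)]_{i,j}
\]
is a representation of the free algebra, rational in $c$. It is conjugate to the
representation given by any $d$-dimensional parametrization of $p^c$, through the
matrix with columns $T_{w_j}y$.

By \eqref{e.moment}, the powers of $\psi_c(\sigma)$ are bounded, so its
eigenvalues lie in the closed unit disc. The coefficients of its characteristic
polynomial are thus bounded rational functions on $\C^\Sigma$, and hence
constant. The matrix is invertible at $c^*$. So there is one real polynomial $g$
with $g(\psi_c(\sigma))=\psi_c(\sigma)^{-1}$ for all $c$ with $\det V(c)\ne0$.

Put $\xi=\tau g(\sigma)$, and let $\kappa$ be the sum of the absolute values of
the coefficients of $g$. For fixed $c$, \eqref{e.moment} gives
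$\psi_c(\xi)^n=O(\kappa^n\|c\|_\infty^n)$. So the eigenvalues of $\psi_c(\xi)$
have modulus at most $\kappa\|c\|_\infty$. The coefficient of $z^{d-j}$ in
\[
\chi(z,c):=\det(zI-\psi_c(\xi))
\]
is therefore a rational function bounded by
$\binom dj\kappa^j\|c\|_\infty^j$. By Riemann's extension theorem and Cauchy's
estimates, it is a form of degree $j$. Thus $\chi$ is a real form of degree $d$.

For a channel with $\det V(c)\neq0$, the matrix $\psi_c(\xi)$ is conjugate to
$\diag(e(c))$. By continuity,
\begin{equation}\label{e.chi}
\chi(z,c)=\prod_i(z-e_i(c))\qquad\text{for every non-constant channel }c .
\end{equation}

\medskip
\emph{Step 2: the form is a product of linear forms.}
The relation $e(\one-c)=\one-e(c)$ gives $\chi(1-z,\one-c)=(-1)^d\chi(z,c)$. By
homogeneity, $\chi(z-1,c-\one)=\chi(z,c)$. Since $\chi$ is a polynomial,
\begin{equation}\label{e.shift}
\chi(z+t,c+t\one)=\chi(z,c)\qquad\text{for all }t .
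\end{equation}
For $h\in\Sph$, the roots of $\chi(z,h)$ are therefore
$\lambda_i(h)=2e_i(c(h))-1$. These functions are continuous and odd. If
$c^*=t\one+sh_0$, they are distinct at $h_0$. Lemma~\ref{l.linear} and
\eqref{e.shift} give
\[
\chi(z,c)=\prod_i(z-\ell_i(c))
\]
with distinct real linear forms $\ell_i$ satisfying $\ell_i(\one)=1$. Applying
\eqref{e.chi} to the coordinate vectors shows that their coefficients are
non-negative. So $\ell_i(c)=(Ec)_i$ for a stochastic matrix $E$.

\medskip
\emph{Step 3: the hidden chain does not depend on the channel.}
Let $\Omega$ be the dense set of channels at which $\det V(c)\ne0$ and the
$\ell_i(c)$ are distinct. For $c\in\Omega$, relabel the states so that
$e_i(c)=\ell_i(c)$. In this HMP parametrization of $X^c$, the element
\[
\eta_i=\prod_{j\ne i}\frac{\xi-\ell_j(c)}{\ell_i(c)-\ell_j(c)}
\]
acts as the projection onto the $i$-th coordinate. So the probability of the
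hidden path $i_1,\dots,i_n$ is $p^c(\eta_{i_1}\sigma\cdots\eta_{i_n}\sigma)$. By
\eqref{e.moment}, this equals $P(c)/Q(c)$, where $P$ is a form of degree $n(d-1)$
and $Q$ is a product of $n(d-1)$ forms $\ell_i-\ell_j$.

We have $|P|\le|Q|$ on $\Omega$, hence on the cube. The hyperplane
$\ell_i=\ell_j$ passes through the centre of the cube. So any linear factor of
$Q$ divides $P$. We cancel it and repeat the argument, and find that $Q$ divides
$P$. The degrees are equal, so $P/Q$ is constant.

Thus the law of the hidden chain is the same for all $c\in\Omega$. Let $M$ and
$\pi$ be its parameters at one such $c$, and let $Y=(M,E,\pi)$. Then $Y^c=X^c$ on
$\Omega$, and by continuity for all channels. This proves (i).

\medskip
\emph{Step 4: the last statement.}
Let $Y=(M,E,\pi)$ be as in that statement, and let $((T_a),x,y)$ be a
$d$-dimensional parametrization of $X$, with $M_X=\sum_aT_a$. For $c\in\Omega$,
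Proposition~\ref{p.std}(b) gives a matrix $S_c$ that conjugates the garbled
parametrization into $(M,Ec,\pi)$. Then $x'M_X^jS_c=\pi'M^j$ for $0\le j<d$. The
right-hand sides are independent, so these equations determine $S_c$, and
$S_c=S$ does not depend on $c$. The identity $S^{-1}T(c)S=\diag(Ec)M$ extends by
linearity from $\Omega$ to $\R^\Sigma$. Hence $X=Y$.
\end{proof}

\begin{Rem}
Some hypothesis is needed to conclude $X=Y$, because garblings do not determine a
process. Start from the uniform i.i.d.\ process on three letters. Add to the law
of $(X_1,X_2)$ a small non-zero antisymmetric matrix $A$ with $A\one=0$. Since
$c'Ac=0$, no garbling changes.
\end{Rem}

\subsection{Ternary Channels}

One more output letter removes the phenomenon, and then finitely many tests are
enough. The proof is the simultaneous diagonalization familiar from
\cite{Chang}.

\begin{Prop}\label{p.ternary}
Let $X$ have rank $d$. Let $c$ be a channel such that $X^c$ is regular on $d$
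states, and let $0<\delta\le1-\max_ac_a$. For $b\in\Sigma$, let $X^{c,b}$ be
obtained by replacing each letter $a$, independently, by $1$ with probability
$c_a$, by $2$ with probability $\delta$ if $a=b$, and by $0$ otherwise. Then $X$
is an HMP on $d$ states if and only if the $k$ processes $X^{c,b}$ are.
\end{Prop}

\begin{proof}
Necessity is clear. For sufficiency, use Proposition~\ref{p.std}(b) to choose a
parametrization of $X$ whose garbling by $c$ is an HMP parametrization
$(M,e,\pi)$. The process $X^{c,b}$ has a $d$-dimensional parametrization with
matrices $T(c)$, $\delta T_b$ and $M-T(c)-\delta T_b$. It has rank $d$, because
merging the letters $0$ and $2$ gives $X^c$. So this parametrization is conjugate
to an HMP parametrization.

It follows that $T_bM^{-1}$ has non-negative eigenvalues and commutes with
$T(c)M^{-1}=\diag(e)$. The $e_i$ are distinct, so $T_bM^{-1}$ is a non-negative
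diagonal matrix. These matrices sum to $I$, and hence they define an emission
matrix for $X$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Adams} J.~F. Adams. Vector fields on spheres.
\emph{Ann. of Math.} 75 (1962), 603--632.

\bibitem{ALP} J.~F. Adams, P.~D. Lax and R.~S. Phillips. On matrices whose real
linear combinations are nonsingular.
\emph{Proc. Amer. Math. Soc.} 16 (1965), 318--322.

\bibitem{AMR} E.~S. Allman, C.~Matias and J.~A. Rhodes. Identifiability of
parameters in latent structure models with many observed variables.
\emph{Ann. Statist.} 37 (2009), 3099--3132.

\bibitem{Chang} J.~T. Chang. Full reconstruction of Markov models on
evolutionary trees: identifiability and consistency.
\emph{Math. Biosci.} 137 (1996), 51--73.

\bibitem{Critch} A.~J. Critch. Binary hidden Markov models and varieties.
arXiv:1206.0500.

\bibitem{FLW} M.~Fanizza, J.~Lumbreras and A.~Winter. Quantum theory in finite
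dimension cannot explain every general process with finite memory.
arXiv:2209.11225.

\bibitem{FoxRubin} M.~Fox and H.~Rubin. Functions of processes with Markovian
states. \emph{Ann. Math. Statist.} 39 (1968), 938--946.

\bibitem{FRS} S.~Friedland, J.~W. Robbin and J.~H. Sylvester. On the crossing
rule. \emph{Comm. Pure Appl. Math.} 37 (1984), 19--37.

\bibitem{Heller} A.~Heller. On stochastic processes derived from Markov chains.
\emph{Ann. Math. Statist.} 36 (1965), 1286--1291.

\bibitem{HGKD} Q.~Huang, R.~Ge, S.~Kakade and M.~Dahleh. Minimal realization
problems for hidden Markov models. arXiv:1411.3698.

\bibitem{KP} K.~Kurdyka and L.~Paunescu. Hyperbolic polynomials and
multiparameter real analytic perturbation theory. arXiv:math/0602538.

\bibitem{Lax} P.~D. Lax. The multiplicity of eigenvalues.
\emph{Bull. Amer. Math. Soc. (N.S.)} 6 (1982), 213--214.

\bibitem{Ma} R.~Ma. Dynamical packaging systems: evolution, invariants, and
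local-to-global realization. arXiv:2611.41492.

\bibitem{MW} A.~Monr\`as and A.~Winter. Quantum learning of classical stochastic
processes: the completely positive realization problem.
\emph{J. Math. Phys.} 57 (2016), 015219.

\bibitem{MT} T.~S. Motzkin and O.~Taussky. Pairs of matrices with property L.
II. \emph{Trans. Amer. Math. Soc.} 80 (1955), 387--401.

\bibitem{Sch} A.~Sch\"onhuth. Generic identification of binary-valued hidden
Markov processes. arXiv:1101.3712.

\bibitem{Shapiro} D.~B. Shapiro. \emph{Compositions of Quadratic Forms}.
De Gruyter, Berlin, 2000.

\end{thebibliography}

\end{document}
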